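\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ovl}{\overline}
\newcommand{\bs}{\boldsymbol}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf Optimal Likelihood Ratio Inequalities for Log-Concave Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's likelihood ratio method bounds the probability of an event by an upper bound $\Lambda$ for a likelihood ratio on that event. We determine the
optimal form of this inequality for $n$ independent and identically distributed observations whose log-likelihood ratio has a log-concave density. The
number $\Lambda$ can be replaced by an explicit gamma probability, which is always smaller, and is of order $\Lambda/\sqrt n$ in the range of large
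deviations. This follows from a two-sided extremal theorem: among all log-concave distributions and thresholds with a given Chernoff exponent, the tail
probability of the sample mean is smallest for the exponential distribution and largest for its reflection, for every sample size. The theorem has a
counterpart for log-concave distributions on the integers. As consequences, we obtain dimension-free concentration inequalities, a Gr\"unbaum
inequality for sums, and a normal approximation for the signed root of the likelihood ratio that locates every quantile to within $2/(5\sqrt n)$.
\end{abstract}

\section{Introduction}

Bounds for the probability of a rare event are most useful when they hold for every sample size and depend on the model through few quantities. Let $E$
be an event determined by independent and identically distributed (i.i.d.) observations $\bs X_1,\dots,\bs X_n$ with probability density function (pdf)
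or probability mass function (pmf) $f$. The \emph{likelihood ratio} (LR) method of Chen \cite{Chen} looks for other distributions $g(\cdot,\vartheta)$
and numbers $\Lambda(\vartheta)$ with
\begin{equation}\label{LR}
\mathbb I_E\prod_{i=1}^n f(\bs X_i)\le\Lambda(\vartheta)\prod_{i=1}^n g(\bs X_i,\vartheta),\qquad \vartheta\in\varTheta .
\end{equation}
Its general principle \cite[Theorem 1]{Chen} then gives $\Pr\{E\}\le\Lambda(\vartheta)\,\mathbb P_\vartheta\{E\}\le\Lambda(\vartheta)$, where
$\mathbb P_\vartheta$ refers to sampling from $g(\cdot,\vartheta)$. The Chernoff bound is a special case. Our question is how large, and how small, the
probability can be once $\Lambda$ and $n$ are known. Earlier answers are of four kinds.

\begin{description}
\item[Berry--Esseen factors:] For exponential families, Chen \cite[Theorem 5]{Chen}, \cite[Theorem 2]{Chen2} estimates $\mathbb P_\vartheta\{E\}$ and
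obtains the bound $(\frac12+\varDelta)\Lambda$, where $\varDelta>0$ is a Berry--Esseen term.

\item[Missing factors:] Bahadur and Ranga Rao \cite{BR} showed that the tail of a sample mean is asymptotically of order $\Lambda/\sqrt n$ when
$\Lambda$ is the Chernoff bound. Inequalities containing such a factor are known for bounded summands \cite{Talagrand,Bentkus} and under Bernstein's
condition \cite{FGL}.

\item[Signed roots:] For the binomial, Poisson, negative binomial, gamma and inverse Gaussian families, tail probabilities have been compared with
normal or gamma tails having the same Chernoff exponent \cite{AD,HT,ZS,Harremoes}. In particular, Harremo\"es \cite{Harremoes} compares negative binomial
with gamma distributions, and gamma distributions with each other. These results are the closest to ours in form. Their proofs use the explicit
densities.

\item[Log-concavity:] A variable with a log-concave pdf exceeds its mean with probability between $1/e$ and $1-1/e$, by Gr\"unbaum's inequality
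\cite{Grunbaum}. Brazitikos and Chasapis \cite{BC} reversed the Chernoff bound for such variables; for a sample mean their inequality gives a lower bound
of order $\Lambda/(1+\ln\frac1\Lambda)$. Pafis \cite{Pafis} studies the corresponding question for convex bodies. Exact bounds for one log-concave
variable in terms of its mean and variance are given in \cite{Pinelis,GZ}.
\end{description}

These results leave two gaps. First, the factor $\frac12+\varDelta$ does not tend to zero, while the factors that do require further parameters of the
distribution or a specific family. Second, the inequalities based on log-concavity see a sum as a single log-concave variable, so they gain nothing from
the number of its terms.

We close both gaps for log-concave samples by solving the extremal problem exactly. If the log-likelihood ratio of one observation has a log-concave pdf,
then \eqref{LR} with $\Lambda\le1$ implies
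\[
\Pr\{E\}\le\Pr\{\Gamma_n\le na\},\qquad\text{where } 0<a\le1,\quad (ae^{1-a})^n=\Lambda,
\]
and $\Gamma_n$ is a sum of $n$ independent standard exponential variables. Equality is possible for every $n$ and every $\Lambda<1$. For tails of sample
means we also find the best lower bound. For example, let $n=100$, and let the Chernoff bound be $(\sqrt e/2)^{100}\approx4\cdot10^{-9}$. For every
log-concave pdf, the true probability then lies between $0.05$ and $0.08$ times this bound, whereas the factor in \cite{Chen} exceeds $0.5$.

The proof deforms the distribution towards the exponential one while the Chernoff exponent is held fixed. The derivative of the tail probability turns
out to compare the law of one observation given the sum with its exponentially tilted law. Log-concavity orders these two laws, and this fixes the sign
of the derivative. We use several classical tools: the convex transform order of van Zwet \cite{vanZwet}, the description of log-concavity through the
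density-quantile function \cite{Bobkov}, the sign-change criterion for the convex order \cite{KN,Whitt}, and a theorem of Hoggar \cite{Hoggar} on
log-concave sequences.

Section 2 states the improved principle and the extremal theorems behind it. Section 3 treats random vectors and matrices. Section 4 relates the bounds
to large deviations and to the normal approximation, and Section 5 applies them to exponential families. Section 6 concludes. The longer proofs are in
the appendices.

We use the following notation. For i.i.d. copies $X_1,\dots,X_n$ of $X$, we put $S_n=\sum_{i=1}^nX_i$ and $\ovl X_n=S_n/n$. The standard normal tail is
$\ovl\Phi=1-\Phi$, and $x_+=\max\{x,0\}$. A pdf is \emph{log-concave} if its logarithm is concave. A pmf $(p_j)$ on $\Z$ is log-concave if its support is
an interval of at least two integers and $p_j^2\ge p_{j-1}p_{j+1}$ for all $j$. For a real random variable $X$ with mean $\mu$, let
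\[
K(s)=\ln\E[e^{sX}],\qquad I(z)=\sup_{s\in\R}\,[sz-K(s)],\qquad r(z)=\sgn(z-\mu)\sqrt{2I(z)} .
\]
We call $r(z)\in[-\infty,\infty]$ the \emph{signed root} of $X$ at $z$. Finally, $\E_s[v(X)]=\E[v(X)e^{sX-K(s)}]$ denotes a tilted expectation.

\section{Likelihood Ratio Method under Log-Concavity}

All our bounds come from one function. For $\eta\in\R$, let $\lambda(\eta)$ be the positive solution of
\[
\lambda-1-\ln\lambda=\eta^2/2,\qquad \sgn(\lambda-1)=\sgn\eta .
\]
Thus $\lambda(\cdot)$ is the inverse of the signed root of the standard exponential distribution. Define
\[
G_n(\eta)=\Pr\{\Gamma_n\ge n\lambda(\eta)\},\qquad G_n(-\infty)=1,\qquad G_n(\infty)=0 .
\]
On $\R$, the function $G_n$ is smooth and has a negative derivative. For $0<\Lambda\le1$, put
\[
\Psi_n(\Lambda)=1-G_n\Big(-\sqrt{\tfrac2n\ln\tfrac1\Lambda}\,\Big)=\Pr\{\Gamma_n\le na\},
\]
where $a\in(0,1]$ solves $(ae^{1-a})^n=\Lambda$.

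\subsection{General Principle}

The bound $\Pr\{E\}\le\Lambda$ cannot be improved without a hypothesis. It is an equality when $g$ is $f$ conditioned on a set of probability
$\Lambda^{1/n}$ and $E$ is the event that all observations fall in this set. Under log-concavity, its optimal form is as follows.

\begin{theorem}\label{principle}
Suppose that \eqref{LR} holds with $0<\Lambda(\vartheta)\le1$. Let $Y_\vartheta=\ln\frac{g(\bs X,\vartheta)}{f(\bs X)}$, where $\bs X$ has pdf or pmf $f$.

(I): If each $Y_\vartheta$ has a log-concave pdf, then
\[
\Pr\{E\}\le\inf_{\vartheta\in\varTheta}\Psi_n(\Lambda(\vartheta)).
\]
For every $n$ and every $\Lambda\in(0,1)$, there is an example with $\Lambda(\vartheta)=\Lambda$ in which equality holds.

(II): If $Y_\vartheta=c+hV$, where $c\in\R$, $h>0$ and $V$ has a log-concave pmf, then $\Pr\{E\}\le\Psi_n(e^h\Lambda(\vartheta))$ whenever
$e^h\Lambda(\vartheta)\le1$.

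(III): For all $n$ and $0<\Lambda\le1$,
\begin{equation}\label{factor}
\frac{\Psi_n(\Lambda)}{\Lambda}\le\min\left\{\frac12+\frac{0.16}{\sqrt n},\ \frac1{(1-a)\sqrt{2\pi n}}\right\}.
\end{equation}
\end{theorem}

Assertions (I) and (II) are derived in the next subsection, and (III) in Section 4.

\subsection{Two-Sided Bounds}

The following extremal theorem is our main result.

\begin{theorem}\label{main}
Let $n\ge1$ and $z\in\R$. Suppose that $X$ has a log-concave pdf, or that $X$ has a log-concave pmf and $nz\in\Z$. Then
\begin{align}
\Pr\{\ovl X_n\ge z\}&\ge G_n(r(z)),\label{lower}\\
\Pr\{\ovl X_n>z\}&\le1-G_n(-r(z)).\label{upper}
\end{align}
For all $n$ and $z$, equality holds in \eqref{lower} if $X$ is exponential, and in \eqref{upper} if $-X$ is exponential.
\end{theorem}

The proof is in Appendix \ref{appmain}.

To deduce Theorem \ref{principle}, let $Y$ be a non-degenerate integrable variable with $\E[e^Y]\le1$, and let $t\ge0$. Then $\E[Y]<0$ by Jensen's
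inequality, and $I(y)\ge y-K(1)\ge y$. So the signed root of $Y$ is at least $\sqrt{2t}$ at every $y\ge t$. If $Y$ has a log-concave pdf, then
\eqref{upper} gives
\begin{equation}\label{key}
\Pr\{\ovl Y_n\ge t\}\le1-G_n(-\sqrt{2t})=\Psi_n(e^{-nt}).
\end{equation}
Take $Y=Y_\vartheta$. Then $\E[e^Y]\le1$, and \eqref{LR} says that $n\ovl Y_n\ge-\ln\Lambda(\vartheta)$ almost surely on $E$. This proves the inequality
in (I). For equality, let $f$ and $g$ be exponential densities with means $1$ and $a$, and let $E=\{\ovl X_n\le a\}$.

For (II), let $k$ be the least integer with $nc+hk\ge-\ln\Lambda(\vartheta)$. Then $\ovl V_n>(k-1)/n$ almost surely on $E$. The signed root of $V$ at
$(k-1)/n$ equals that of $Y$ at $y=c+h(k-1)/n$, and $y\ge t:=-\frac1n\ln(e^h\Lambda(\vartheta))\ge0$. Now apply \eqref{upper} to $V$.

At the mean, Theorem \ref{main} reduces to a statement that involves no exponent.

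\begin{corollary}\label{grun}
Let $\gamma_n=G_n(0)=e^{-n}\sum_{j=0}^{n-1}n^j/j!$. If $X$ has a log-concave pdf, then
\[
\gamma_n\le\Pr\{\ovl X_n\ge\mu\}\le1-\gamma_n .
\]
If $X$ has a log-concave pmf, then $\Pr\{S_n<n\mu+1\}\ge\gamma_n$.
\end{corollary}

For the second statement, use \eqref{upper} with $nz=\lceil n\mu\rceil$. The case $n=1$, where $\gamma_1=1/e$, consists of Gr\"unbaum's inequality and the
inequality of Alqasem, Aravinda, Marsiglietti and Melbourne \cite{AAMM}. As $n\to\infty$, the constants $\gamma_n$ tend to $\frac12$. The assumption of
identical distributions cannot simply be dropped, since one exponential summand could then dominate the sum.

\subsection{Comparison of Two Distributions}

For densities, Theorem \ref{main} is the extreme case of a monotonicity property. At a fixed signed root, skewing the distribution to the right decreases
the upper tail of the sample mean.

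\begin{theorem}\label{comparison}
Let $X$ and $Y$ have log-concave pdfs and signed roots $r_X$ and $r_Y$. Suppose that $Y$ is distributed as $\varphi(X)$ for an increasing convex function
$\varphi$. If $r_X(x)=r_Y(y)\in\R$, then
\[
\Pr\{\ovl Y_n\ge y\}\le\Pr\{\ovl X_n\ge x\}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

The proof is in Appendix \ref{appcomp}.

\section{Concentration Inequalities}

In \cite[Theorem 2]{Chen}, a concave majorant of the log-likelihood ratio is used to bound the probability of an order relation
$\ovl{\bs X}_n\prec\bs z$. When $f$ is log-concave and the set $\{\bs x:\bs x\prec\bs z\}$ is convex, that bound improves by the factor \eqref{factor},
whatever the dimension.

\begin{theorem}\label{multi}
Let $\bs X$ have a log-concave pdf $f$ on $\R^d$, and let $D$ be the interior of $\{f>0\}$. Let $g$ be a pdf, and let $\rho:D\to\R$ be a concave function
with $f\le e^\rho g$ on $D$. If $C$ is a convex Borel set and $\rho\le\rho_0<0$ on $C\cap D$, then
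\[
\Pr\{\ovl{\bs X}_n\in C\}\le\Psi_n(e^{n\rho_0}).
\]
\end{theorem}

The proof is in Appendix \ref{appmulti}. The exponential example of Section 2.2 attains the bound.

The coordinatewise order and the order of positive definite matrices both define convex sets. The Dirichlet pdf is log-concave when all its parameters
are at least $1$, and the $p\times p$ matrix gamma pdf is log-concave when its shape parameter is at least $(p+1)/2$. In these cases, each bound $B<1$ in
\cite[Theorems 12 and 13]{Chen} may be replaced by $\Psi_n(B)$, because those bounds are instances of \cite[Theorem 2]{Chen}.

\section{Large Deviations and Normal Approximation}

Let $\pi_j=e^{-n}n^j/j!$. The relation between gamma and Poisson probabilities gives, for $x>0$,
\begin{equation}\label{series}
\Pr\{\Gamma_n\le nx\}=(xe^{1-x})^n\sum_{j=0}^\infty x^j\pi_{n+j},\qquad
\Pr\{\Gamma_n\ge nx\}=(xe^{1-x})^n\sum_{j=1}^n x^{-j}\pi_{n-j}.
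\end{equation}
Hence Theorem \ref{main} identifies the extreme values of the factor that is missing from the Chernoff bound.

\begin{corollary}\label{ld}
Let $X$ have a log-concave pdf, and let $z\ge\mu$ satisfy $\Pr\{X>z\}>0$. Let $a\le1\le b$ be the solutions of $x-1-\ln x=I(z)$. Then, for all $n\ge1$,
\begin{equation}\label{ldb}
\sum_{j=1}^nb^{-j}\pi_{n-j}\ \le\ e^{nI(z)}\Pr\{\ovl X_n\ge z\}\ \le\ \sum_{j=0}^\infty a^j\pi_{n+j}.
\end{equation}
Both bounds are attained for every $n$ and every value of $I(z)$.
\end{corollary}

The example in the introduction is the case $n=100$, $a=\frac12$, $b\approx1.756$. For fixed $z>\mu$ and $n\to\infty$, the two sides of \eqref{ldb} are
asymptotic to
\[
\frac1{(b-1)\sqrt{2\pi n}}\qquad\text{and}\qquad\frac1{(1-a)\sqrt{2\pi n}} .
\]
This limiting form can also be obtained from \cite{BR} and the bound $|K'''|\le2(K'')^{3/2}$ of Bubeck and Eldan \cite{BE}. Corollary \ref{ld} shows that
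the same distributions are extremal at each finite $n$.

The bounds also have a convenient normal form.

\begin{theorem}\label{normal}
Under the assumptions of Theorem \ref{main},
\[
\Pr\{\ovl X_n\ge z\}\ge\ovl\Phi\Big(\sqrt n\,r(z)+\frac2{5\sqrt n}\Big),\qquad
\Pr\{\ovl X_n>z\}\le\ovl\Phi\Big(\sqrt n\,r(z)-\frac2{5\sqrt n}\Big).
\]
In neither inequality can $\frac25$ be replaced by a constant less than $\frac13$.
\end{theorem}

The proof is in Appendix \ref{appnormal}.

We can now verify \eqref{factor}. By \eqref{series}, $\Psi_n(\Lambda)/\Lambda=\sum_{j\ge0}a^j\pi_{n+j}$. Since $\pi_{n+j}\le\pi_n\le(2\pi n)^{-1/2}$, the
second bound in \eqref{factor} follows. The sum is also at most its value at $a=1$, which is $\Pr\{\Gamma_n\le n\}$. By Theorem \ref{normal} for the
exponential distribution, this is at most $\Phi(\frac2{5\sqrt n})\le\frac12+\frac{0.16}{\sqrt n}$.

\section{Exponential Families}

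Consider a family $f(x,\theta)=h(x)\exp(\theta u(x)-\zeta(\theta))$ in its natural parameter, and let $Z=\frac1n\sum_{i=1}^nu(X_i)$. Suppose that $u(X)$
has a log-concave pdf for one value of the parameter, and hence for all values. Let $\alpha\ge\theta$, let $z$ be the mean of $u(X)$ under $\alpha$, and
put
\[
\rho=(\theta-\alpha)z-\zeta(\theta)+\zeta(\alpha).
\]
Under $\theta$, the supremum that defines $I(z)$ for $u(X)$ is attained at $s=\alpha-\theta$, so $I(z)=-\rho$. Theorem \ref{main} therefore gives the
following.

\begin{corollary}\label{expfam}
For all $n\ge1$,
\[
G_n(\sqrt{-2\rho}\,)\le\Pr\{Z\ge z\mid\theta\}\le\Psi_n(e^{n\rho}).
\]
If $\alpha\le\theta$, the same bounds hold for $\Pr\{Z\le z\mid\theta\}$.
\end{corollary}

The upper bound is strictly smaller than the bound $(\frac12+\varDelta)e^{n\rho}$ of \cite[Theorem 5]{Chen}, for every $n$ and every $z$. Indeed, the
Berry--Esseen constant exceeds $0.4$ \cite{Esseen}, and a standardized third absolute moment is at least $1$. Thus
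$\varDelta\ge\min\{\frac12,\frac{0.4}{\sqrt n}\}$, and \eqref{factor} applies. Even exact knowledge of the factor $\Pr\{Z\ge z\mid\alpha\}$ in the LR
principle would not give the order $n^{-1/2}$, since by Theorem \ref{normal} this factor always exceeds $\frac13$.

Under $\theta$, the variable $R=\sqrt n\,r(Z)$ is the signed root of the likelihood ratio statistic in the full family. By Theorem \ref{normal}, every
quantile of $R$ is within $\frac2{5\sqrt n}$ of the corresponding standard normal quantile. In particular,
\[
\sup_{y\in\R}\big|\Pr\{R\le y\mid\theta\}-\Phi(y)\big|\le\frac{0.16}{\sqrt n}.
\]
So one correction of the normal critical value makes the one-sided test valid in all these families, at all levels and sample sizes.

\section{Conclusion}

For i.i.d. samples whose log-likelihood ratio has a log-concave pdf, we have found the best bound that can be stated in terms of $n$ and the likelihood
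ratio bound $\Lambda$. For tails of sample means we have also found the best lower bound, and both inequalities extend to the integer lattice. The
optimality is over the whole log-concave class. For a particular family, such as the binomial, the special inequalities of \cite{ZS,Harremoes} can be
tighter. Distributions that are not log-concave are outside the scope of our results.

\appendix

\section{Proof of Theorem \ref{comparison}}\label{appcomp}

We start with facts that serve for both pdfs and pmfs. Log-concavity is preserved by convolution, a nonzero linear functional of a vector with a
log-concave pdf has a log-concave pdf, and a log-concave pdf or pmf is bounded and decays at least exponentially; see \cite{SW}.

Let $X$ have a log-concave pdf or pmf $f$, and let
\[
D=\{z:\Pr\{X<z\}>0,\ \Pr\{X>z\}>0\}.
\]
Tilted laws are log-concave and so have exponential tails. Hence $\{K<\infty\}$ is an open interval containing $0$. For $z\in D$, the function $sz-K(s)$
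tends to $-\infty$ at both ends of this interval. So there is a unique $\tau$ with $K'(\tau)=z$, and $I(z)=\tau z-K(\tau)$. The signed root is
nondecreasing on $\R$. If $f$ is a pdf, then $I$ tends to $\infty$ at both ends of $D$, and $r$ is a continuous increasing bijection from $D$ onto $\R$.

Let $f^{*n}$ be the $n$-fold convolution of $f$. For $z\in D$, with $nz\in\Z$ in the case of a pmf, we have $f^{*n}(nz)>0$. By the law of $X_1$ given
$S_n=nz$ we mean the law with pdf or pmf $f(x)f^{*(n-1)}(nz-x)/f^{*n}(nz)$ if $n\ge2$, and the unit mass at $z$ if $n=1$. Its mean is $z$ by symmetry.
(For a pdf, symmetry gives this for almost all $z\in D$, and continuity of the convolutions gives it for all.)

\begin{lemma}\label{cond}
With $z$ and $\tau$ as above, every convex Lipschitz function $v$ satisfies
\[
\E[v(X_1)\mid S_n=nz]\le\E_\tau[v(X)].
\]
\end{lemma}

\begin{proof}
For $n=1$ this is Jensen's inequality. For $n\ge2$, the density of the conditional law with respect to the tilted law is a constant multiple of
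$e^{-\tau x}f^{*(n-1)}(nz-x)$. This function is log-concave, so the set where it is at least $1$ is an interval. Let $\nu$ be the conditional law minus
the tilted law. Then $\nu\ge0$ on this interval and $\nu\le0$ outside it.

Consequently, the continuous function $H(y)=\int(x-y)_+\,\nu(dx)$ is convex on the interval and concave on each side of it. Both laws have mass $1$ and
mean $z$, so $H(y)\to0$ as $y\to\pm\infty$. A concave function on a half-line that vanishes at infinity is nonpositive. Thus $H\le0$ outside the
interval, and by convexity also on it. Finally, $v$ is the sum of an affine function and a positive mixture of the functions $(x-y)_+-(-y)_+$. Hence
$\int v\,d\nu\le0$.
\end{proof}

\begin{lemma}\label{cont}
Let $X$ and $X^{(m)}$ have log-concave pdfs or pmfs. Suppose that $X^{(m)}\to X$ in distribution and that $\limsup_mK_m(s)\le K(s)$ for all $s$, where
the subscript $m$ refers to $X^{(m)}$. Then $r_m(z)\to r(z)$ for every $z\in D$.
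\end{lemma}

\begin{proof}
Taking $s=\tau$ gives $\liminf I_m(z)\ge I(z)$. There is $\delta>0$ such that, for large $m$, both $\Pr\{X^{(m)}>z+\delta\}$ and
$\Pr\{X^{(m)}<z-\delta\}$ exceed $\delta$. Then $sz-K_m(s)\le-\delta|s|-\ln\delta$, so the supremum defining $I_m(z)$ may be restricted to a fixed compact
interval. If $s_m\to s$, then $\liminf K_m(s_m)\ge K(s)$ by Fatou's lemma. Therefore $\limsup I_m(z)\le I(z)$.

The means converge by uniform integrability. So the signs of $r_m(z)$ and $r(z)$ eventually agree, unless $z=\mu$, in which case $I(z)=0$.
\end{proof}

We turn to the theorem, and write $\eta=r_X(x)=r_Y(y)$.

\paragraph{A path of log-concave distributions.}
For a pdf $f$ that is positive and continuous on an open interval and vanishes elsewhere, with distribution function $F$, put $J=f\circ F^{-1}$ on
$(0,1)$. The one-sided derivatives of $J$ at $F(\xi)$ are those of $\ln f$ at $\xi$. So $f$ is log-concave if and only if $J$ is concave. Let $J_0$ and
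$J_1$ belong to $X$ and $Y$. The ratio $J_0/J_1=\varphi'\circ F_X^{-1}$ is nondecreasing.

After translations, we may assume that $X$ and $Y$ have median $0$. For $0\le t\le1$, define
\[
J_t=(1-t)J_0+tJ_1,\qquad Q_t(u)=\int_{1/2}^u\frac{dw}{J_t(w)},\qquad X^t=Q_t(U),
\]
where $U$ is uniform on $(0,1)$. The variables $X^0$ and $X^1$ are distributed as $X$ and $Y$. The pdf $f_t$ of $X^t$ satisfies $f_t\circ Q_t=J_t$. It is
therefore log-concave, and bounded uniformly in $t$. Let $K_t$ and $r_t$ belong to $X^t$.

For $0<t<1$, define $v_t$ by $v_t(Q_t(u))=\partial_tQ_t(u)$. Differentiation in $u$ gives
\[
v_t'(Q_t(u))=\frac{J_0(u)-J_1(u)}{(1-t)J_0(u)+tJ_1(u)}\in\Big[-\frac1t,\ \frac1{1-t}\Big].
\]
This is an increasing function of $J_0(u)/J_1(u)$. Hence $v_t$ is convex and Lipschitz, and we extend it to $\R$ with these properties.

Since $v_t(0)=0$, we have $|\partial_tQ_t|\le|Q_t|/\min\{t,1-t\}$. In particular, $Q_{t'}(u)/Q_t(u)\to1$ uniformly in $u\ne\frac12$ as $t'\to t$. As
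$\{K_t<\infty\}$ is open, this allows differentiation under the expectation. Thus $K_t(s)$ and $K_t'(s)$ are continuously differentiable in $(t,s)$ near
each point where $0<t<1$ and $K_t(s)<\infty$, and
\begin{equation}\label{dK}
\partial_tK_t(s)=s\,\E_s[v_t(X^t)].
\end{equation}

\paragraph{The moving threshold.}
Define $z_t$ by $r_t(z_t)=\eta$, and $\tau_t$ by $K_t'(\tau_t)=z_t$. We claim that $z_t$ is continuously differentiable on $(0,1)$, with derivative
\begin{equation}\label{dz}
\dot z_t=\E_{\tau_t}[v_t(X^t)].
\end{equation}
If $\eta=0$, then $\tau_t=0$ and $z_t=\E[Q_t(U)]$, so the claim is immediate. If $\eta\ne0$, then $\tau_t$ is the unique solution of
$sK_t'(s)-K_t(s)=\eta^2/2$ having the sign of $\eta$. The derivative of the left side in $s$ is $sK_t''(s)\ne0$. By the implicit function theorem,
$\tau_t$ and $z_t$ are continuously differentiable. Differentiating $\tau_tz_t-K_t(\tau_t)=\eta^2/2$ gives
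$\tau_t\dot z_t=(\partial_tK_t)(\tau_t)$, and \eqref{dK} yields \eqref{dz}.

\paragraph{Monotonicity of the tail.}
Let $S_n^t=\sum_{i=1}^nX_i^t$, where $X_i^t=Q_t(U_i)$ with independent uniform $U_i$, and let $P(t)=\Pr\{S_n^t\ge nz_t\}$. Let $\chi_\delta$ be a smooth
distribution function whose density is supported in $[-\delta,\delta]$. By symmetry,
\[
\frac d{dt}\,\E[\chi_\delta(S_n^t-nz_t)]=n\int\chi_\delta'(\xi-nz_t)B_t(\xi)\,d\xi,\qquad
B_t=\big((v_t-\dot z_t)f_t\big)*f_t^{*(n-1)},
\]
where the convolution is omitted if $n=1$. The function $B_t$ is continuous at $nz_t$. It is bounded on $[nz_t-1,nz_t+1]$, uniformly for $t$ in a compact
subset of $(0,1)$. Integrating in $t$ and letting $\delta\to0$, we obtain, for $0<t_1<t_2<1$,
\[
P(t_2)-P(t_1)=n\int_{t_1}^{t_2}B_t(nz_t)\,dt .
\]
By \eqref{dz} and Lemma \ref{cond},
\[
B_t(nz_t)=f_t^{*n}(nz_t)\Big(\E[v_t(X_1^t)\mid S_n^t=nz_t]-\E_{\tau_t}[v_t(X^t)]\Big)\le0 .
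\]
So $P$ is nonincreasing on $(0,1)$.

\paragraph{The endpoints.}
As $t\to0$, we have $Q_t\to Q_0$ pointwise, and $0\le Q_t/Q_0\le1/(1-t)$. If $K_0(s)<\infty$, choose $t_0>0$ with $K_0(s/(1-t_0))<\infty$. For
$t\le t_0$, we have $e^{sQ_t}\le1+e^{sQ_0/(1-t_0)}$, so $K_t(s)\to K_0(s)$ by dominated convergence. By Lemma \ref{cont}, $r_t\to r_0$ pointwise near
$z_0$. Each $r_t$ is monotone and $r_0$ is strictly increasing there, so $z_t\to z_0$. Since $S_n^0$ has no atoms, $P(t)\to P(0)$.

The same argument applies as $t\to1$. Hence $P(1)\le P(0)$, which is the assertion of the theorem. \qed

\section{Proof of Theorem \ref{main}}\label{appmain}

Inequality \eqref{upper} is \eqref{lower} for $-X$ and $-z$. The cases of equality follow from the definition of $G_n$. So it remains to prove
\eqref{lower}.

First let $z\notin D$. If $\Pr\{X<z\}=0$, then the left side of \eqref{lower} is $1$. If $\Pr\{X>z\}=0$, then it equals $\Pr\{X=z\}^n=e^{-nI(z)}$, which
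is at least $G_n(r(z))$ by the Chernoff bound for $\Gamma_n$.

Next, let $z\in D$ and let $X$ have a pdf. Its survival function $1-F$ is log-concave, so $\varphi=-\ln(1-F)$ is increasing and convex on $D$. The variable
$\varphi(X)$ is standard exponential. Theorem \ref{comparison} with $y=\lambda(r(z))$ gives \eqref{lower}.

On the lattice the threshold cannot move continuously, and we use a variational argument instead. Fix $n$. For an integer $k$, write $z=k/n$ and
\[
\Delta_k(X)=\Pr\{S_n\ge k\}-G_n(r(z)).
\]
For $0<q<1$, let $W_q$ be geometric, with $\Pr\{W_q\ge j\}=q^j$ for $j\ge0$. For $k\ge1$, put
\[
d_k=\min\Big\{0,\ \inf_{0<q<1}\Delta_k(W_q)\Big\}.
\]

\begin{lemma}\label{geom}
$d_k\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The variable $W_q$ has mean $\mu=q/(1-q)$, and
\[
I(z)=z\ln\Big(1+\frac1\mu\Big)-z\ln\Big(1+\frac1z\Big)-\ln\frac{z+1}{\mu+1}.
\]
It is enough to show that $\liminf\Delta_k(W_q)\ge0$ along any sequence of pairs $(k,q)$ with $k\to\infty$ and $\frac{z+1}{\mu+1}\to\ell\in[0,\infty]$.

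If $\ell=0$, then $\Pr\{S_n\ge k\}\ge q^k=(1+1/\mu)^{-nz}\to1$.

If $\ell=\infty$, then $z\ln(1+1/\mu)\ge z/(\mu+1)$ shows that $r(z)\to\infty$, so $G_n(r(z))\to0$.

If $0<\ell<\infty$, then $\mu\to\infty$, the variable $W_q/\mu$ converges in distribution to a standard exponential, and $I(z)\to\ell-1-\ln\ell$. Both
terms of $\Delta_k(W_q)$ then tend to $\Pr\{\Gamma_n\ge n\ell\}$.
\end{proof}

For a nonnegative integer variable $X$ and $0<t<1$, the \emph{$t$-thinning} of $X$ is the variable that, given $X$, is binomial with parameters $X$ and
$1-t$. The next lemma is a form of Hoggar's theorem \cite{Hoggar}; we include a short proof.

\begin{lemma}\label{thin}
Thinning preserves log-concavity of a pmf on the nonnegative integers.
\end{lemma}

\begin{proof}
With $a_l=p_lt^l$, the thinned pmf is $(\frac{1-t}t)^mb_m$, where $b_m=\sum_l\binom lma_l$. Its support is an interval. Fix $m\ge1$. The sequence
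\[
c_j=\sum_{i\ge0}\binom{i+m-1}{m-1}a_{i+j+m-1},\qquad j\ge0,
\]
is part of a convolution of two log-concave sequences. Hence $c_ic_j\ge c_0c_{i+j}$. Summation of binomial coefficients gives $b_{m-1}=c_0$,
$b_m=\sum_{j\ge1}c_j$ and $b_{m+1}=\sum_{j\ge1}(j-1)c_j$. Therefore
\[
b_m^2=\sum_{i,j\ge1}c_ic_j\ge c_0\sum_{i,j\ge1}c_{i+j}=b_{m-1}b_{m+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{variation}
Let $X$ have a log-concave pmf on the nonnegative integers. Suppose that its tails $T_j=\Pr\{X\ge j\}$ satisfy $T_j=Aq^j$ for all large $j$, where $A>0$
and $0<q<1$. Then $\Delta_k(X)\ge d_k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
For an integer $M\ge1$ and a number $A_0$, let $\mathscr C$ be the class of such distributions with $T_j=Aq^j$ for $j\ge M$ and $A\le A_0$. Choose $M$ and
$A_0$ so that the given distribution is in $\mathscr C$. If the lemma fails, then there is $\varepsilon>0$ with
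\begin{equation}\label{neg}
\inf_{\mathscr C}\,(\Delta_k+\varepsilon A)<d_k\le0 .
\end{equation}

\emph{Step 1: the infimum is attained.} By log-concavity, the ratios $T_{j+1}/T_j$ are nonincreasing, and so they are at least $q$. Hence
\begin{equation}\label{tails}
q^j\le T_j\le Aq^j,\qquad p_j\le1-q\qquad(j\ge0).
\end{equation}
In particular $A\ge1$, with equality only for $W_q$.

Take a minimizing sequence. By \eqref{neg}, $\Delta_k$ is eventually below a negative constant along it. Since
$\Delta_k\ge-\Pr\{X<k\}\ge-k(1-q)$, the values of $q$ stay away from $1$. If $q\to0$ along a subsequence, then \eqref{tails} gives $\mu\to0$ and
$K(s)\to0$ for every $s$. Then $r(z)\to\infty$ and $\liminf\Delta_k\ge0$, which is impossible.

So, along a subsequence, the parameters $(T_1,\dots,T_{M-1},A,q)$ converge, and the limit of $q$ is in $(0,1)$. The limiting distribution is in
$\mathscr C$, because log-concavity amounts to the closed conditions $p_ip_j\ge p_{i-1}p_{j+1}$ for $i\le j$. From now on, $X$ denotes this limit.

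We have $\Pr\{X<z\}>0$, since otherwise $\Pr\{S_n\ge k\}$ would tend to $1$ along the subsequence. Thus $z\in D$. The moment generating functions
converge wherever $qe^s<1$, and $K(s)=\infty$ elsewhere. By Lemma \ref{cont}, $X$ attains the infimum. By \eqref{neg}, $X$ is not distributed as any
$W_q$, so $A>1$.

\emph{Step 2: the first variation.} We shall use two curves $X^t$ in $\mathscr C$, defined for small $t\ge0$, with $X^0=X$. On each, the formula for
$K_t(s)$ extends analytically in $(t,s)$ to a neighborhood of $\{0\}\times\{K<\infty\}$. Also, with a dot for the right derivative at $t=0$, we shall have
$\dot T_j=v(j)p_j$ for a function $v$ with $v(0)=0$.

Varying one summand at a time gives
\[
\frac d{dt}\Pr\{S_n^t\ge k\}\Big|_{t=0}=n\sum_j\dot T_j\Pr\{S_{n-1}=k-j\}=\alpha\,\E[v(X_1)\mid S_n=k],
\]
where $\alpha=n\Pr\{S_n=k\}>0$ and $S_0=0$. The identity $\E[e^{sX}]=1+(1-e^{-s})\sum_{j\ge1}e^{sj}T_j$ gives
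\[
\dot K(s)=(1-e^{-s})\,\E_s[v(X)].
\]
The solution $\tau_t$ of $K_t'(\tau_t)=z$ is differentiable in $t$, and so is
\[
r_t(z)=\tau_t\Big(2\int_0^1yK_t''(y\tau_t)\,dy\Big)^{1/2}.
\]
Write $\tau=\tau_0$ and $r=r_0(z)$. If $\tau\ne0$, then differentiating $r_t(z)^2/2=\tau_tz-K_t(\tau_t)$ gives $r\dot r=-\dot K(\tau)$. If $\tau=0$, then
$\dot r=\dot\tau\sqrt{K''(0)}=-\E[v(X)]/\sqrt{K''(0)}$. In both cases $\dot r=-c\,\E_\tau[v(X)]$, where $c$ is $(1-e^{-\tau})/r$ or $K''(0)^{-1/2}$,
respectively, and is positive. With $\beta=-cG_n'(r)$, we obtain
\begin{equation}\label{first}
\dot\Delta_k=\alpha\,\E[v(X_1)\mid S_n=k]-\beta\,\E_\tau[v(X)].
\end{equation}
The numbers $\alpha$ and $\beta$ do not depend on the curve.

\emph{Step 3: thinning.} Let $X^t$ be the $t$-thinning of $X$. It is log-concave by Lemma \ref{thin}. The law of $X$ is $A$ times a geometric law plus a
signed measure on $\{0,\dots,M-1\}$. Thinning is linear, maps geometric laws to geometric laws, and maps measures on $\{0,\dots,M-1\}$ to measures on the
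same set. So $X^t$ belongs to $\mathscr C$ and has the same value of $A$.

Here $\E[e^{sX^t}]=\E[(t+(1-t)e^s)^X]$ and $v(j)=-j$. Both expectations in \eqref{first} equal $-z$. Minimality gives $(\beta-\alpha)z\ge0$, and hence
\begin{equation}\label{ab}
\alpha\le\beta .
\end{equation}

\emph{Step 4: lengthening the tail.} Let $m$ be the least index such that $T_j=Aq^j$ for all $j\ge m$. Since $A>1$, we have $1\le m\le M$. Define $X^t$ by
\[
T_j^t=T_j\,(1+t)^{(j-m)_+}.
\]
This leaves $p_j$ unchanged for $j<m$, decreases $p_m$, and changes the ratios $p_{j+1}/p_j$ for $j\ge m$ to $q(1+t)$. For small $t$, the only
log-concavity condition that could fail is $p_m^t\ge q(1+t)p_{m-1}$. By \eqref{tails} and the choice of $m$, we have $T_{m-1}<Aq^{m-1}$, and so
$qp_{m-1}<p_m$. Thus the condition holds for small $t$.

The constant $A$ becomes $A(1+t)^{-m}$, so $X^t$ belongs to $\mathscr C$. Here $v(j)=(j-m)_+/(1-q)$, which is convex and nonnegative. By \eqref{first},
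Lemma \ref{cond} and \eqref{ab},
\[
\dot\Delta_k+\varepsilon\dot A\le(\alpha-\beta)\,\E_\tau[v(X)]-\varepsilon mA<0 .
\]
This contradicts minimality.
\end{proof}

We now finish the proof of \eqref{lower} for a pmf, with $z=k/n\in D$. Suppose first that $X$ is bounded below and has an eventually geometric tail. For
every large integer $L$, Lemma \ref{variation} applies to $X+L$, and
\[
\Delta_k(X)=\Delta_{k+nL}(X+L)\ge d_{k+nL}.
\]
Letting $L\to\infty$ and using Lemma \ref{geom}, we get $\Delta_k(X)\ge0$.

Suppose next that $X$ has finite support with largest point $N$. Add the masses $p_Nq^i$ at $N+i$ for $i\ge1$, and normalize. For small $q$, the result is
log-concave and of the type just treated. As $q\to0$, it converges to the law of $X$, and its moment generating function converges pointwise. Lemma
\ref{cont} gives $\Delta_k(X)\ge0$.

For general $X$, condition on $|X|\le N$, let $N\to\infty$, and apply Lemma \ref{cont} once more. \qed

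\section{Proof of Theorem \ref{multi}}\label{appmulti}

Since $\ovl{\bs X}_n\in D$ almost surely, we may assume that $C$ is a nonempty subset of $D$. The convex sets $\{(\bs x,t):\bs x\in D,\ t<\rho(\bs x)\}$
and $C\times[\rho_0,\infty)$ are disjoint, and the first is open. So a hyperplane separates them. It is not vertical, because $C$ lies in the open set
$D$. It is therefore the graph of an affine function $\ell$ with $\rho\le\ell$ on $D$ and $\ell\le\rho_0$ on $C$.

Put $Y=-\ell(\bs X)$. Then $\E[e^Y]\le\int_De^{-\rho}f\le1$. Since $\rho_0<0$, this shows that $\ell$ is not constant. Hence $Y$ has a log-concave pdf. If
$\ovl{\bs X}_n\in C$, then $\ovl Y_n=-\ell(\ovl{\bs X}_n)\ge-\rho_0$. The theorem follows from \eqref{key}. \qed

\section{Proof of Theorem \ref{normal}}\label{appnormal}

The function $\lambda(\eta)=1+\eta+\eta^2/3+\cdots$ is smooth on $\R$. Put
\[
w(\eta)=\frac{\lambda'(\eta)}{\lambda(\eta)}=\frac\eta{\lambda(\eta)-1}>0,\qquad\kappa(\eta)=-\frac{w'(\eta)}{w(\eta)},\qquad c=\frac25 .
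\]

\begin{lemma}\label{slope}
$\kappa(\eta)<c$ for all $\eta\in\R$.
\end{lemma}

\begin{proof}
Logarithmic differentiation of $w$ gives
\begin{equation}\label{kap}
1+\eta\kappa=\lambda w^2=w^2+\eta w .
\end{equation}
Call this positive quantity $m$. A second differentiation gives $\eta\kappa'=w-\kappa(1+w^2+m)$.

We have $\kappa(0)=\frac13<c$. If the lemma fails, take $\eta$ of least absolute value with $\kappa(\eta)=c$. Then $\eta\kappa'(\eta)\ge0$. At this point,
elimination of $\eta$ from \eqref{kap} gives $m(w-c)=w(1-cw)$. As $m$ and $w$ are positive, it follows that $\frac25<w<\frac52$. Hence
\begin{align*}
-25(w-c)\,\eta\kappa'&=25(w-c)\big[c(1+w^2+m)-w\big]=10w^3-33w^2+30w-4\\
&=(10w-2)\Big(w-\frac{31}{20}\Big)^2+\frac{161-45w}{200}>0 .
\end{align*}
This contradicts $\eta\kappa'(\eta)\ge0$.
\end{proof}

The variable $\lambda^{-1}(\Gamma_n/n)$ has tail function $G_n$. Its pdf is proportional to $\lambda^{n-1}e^{-n\lambda}\lambda'$, and therefore to
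\[
\exp\Big(-\frac n2\Big(\eta+\frac cn\Big)^2\Big)\cdot e^{c\eta}w(\eta).
\]
The last factor is increasing by Lemma \ref{slope}. So this variable is stochastically larger than a normal variable with mean $-c/n$ and variance $1/n$.
That is,
\[
G_n(\eta)\ge\ovl\Phi\Big(\sqrt n\,\eta+\frac c{\sqrt n}\Big).
\]
Inserting this into \eqref{lower} and \eqref{upper} proves both inequalities.

Finally, the exponential distribution has skewness $2$, so the Edgeworth expansion gives
\[
G_n(0)=\frac12-\frac1{3\sqrt{2\pi n}}+o(n^{-1/2}).
\]
At $z=\mu$, the exponential distribution and its reflection therefore rule out every constant less than $\frac13$. \qed

\end{document}
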